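# Order-Optimal Offsets for Estimators That Ignore One-Bit Quantization: Oversampling Laws for the MCRB in Bandlimited Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit data are often processed by estimators that disregard the quantizer, and their performance is described by the misspecified Cramér-Rao bound (MCRB). This paper determines how closely such estimators can approach the Cramér-Rao bound (CRB) of unquantized data when the comparator offsets are designed freely, without feedback. We consider periodic bandlimited signals in $d$ dimensions, in Gaussian noise that is flat over the same band, with $U$ samples per Nyquist cell. For large $U$, every offset pattern leaves a relative excess of the slope-normalized MCRB over the CRB of order at least $\log U/U^2$ for $d=1$, and $\sqrt{\log U}/U^{1+1/d}$ for $d\ge2$. Explicit randomized offsets attain both orders, provided that the peak signal-to-noise ratio (SNR) is bounded, the record length is polynomial in $U$, and, for $d\ge2$, the oversampling factor per axis is a power of two. In contrast, at bounded peak SNR the smallest loss of Fisher information, averaged over signal directions, has order $U^{-2}$ in every dimension. In this model, ignoring the quantizer therefore costs a logarithmic factor for time series and a polynomial factor for planar arrays.

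## I. Introduction

One-bit converters are simple enough to run far above the Nyquist rate, or to be packed densely in an array. The resulting samples have correlated noise, and their likelihood involves orthant probabilities of high dimension. It is therefore attractive to feed the bits to an estimator built for unquantized data.

Rosenthal and Tabrikian [1] analyzed this practice through the MCRB [2]. They showed numerically that oversampling suppresses the bias and the spurious ambiguity lobes caused by the quantizer, and they proposed the design of optimal time-varying offsets as future work. The underlying question is how much of the loss oversampling can remove when the offsets are optimal but the estimator still ignores quantization.

Earlier results concern other receivers. Moment-based lower bounds on the Fisher information of oversampled one-bit data were evaluated in [3], [4]. With independent noise in each sample, a mean-squared error (MSE) of $O(1/U)$ was obtained in [5]. For decoders that use the bits as constraints, the classical law is $U^{-2}$ [6], [7]. It is attained in [8] with one comparator, a deterministic dither, and interpolation from the crossing times. Sigma-delta converters are more accurate [9], but they require feedback.

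In this paper, we find the optimal order for the misspecified estimator in a periodic bandlimited Gaussian model. The main contributions are:

- **A lower bound for all offsets (Theorem 1).** For large $U$, the relative excess of the slope-normalized MCRB is at least a constant times
$$
\varepsilon_d(U)\triangleq\begin{cases}\log U/U^{2},&d=1,\\ \sqrt{\log U}/U^{1+1/d},&d\ge2.\end{cases}\tag{1}
$$
This holds at every SNR and record length, even if the offsets are tailored to the true signal.
- **Offsets that attain it (Theorem 2).** They require bounded peak SNR, a record length polynomial in $U$, and, for $d\ge2$, a power-of-two oversampling factor per axis. For $d\ge2$, the design alternates between two axes across scales. This removes a factor $\sqrt{\log U}$ that is unavoidable on a line.
- **A separation from quantization-aware estimation (Propositions 1 and 2).** No linear weighting and no memoryless one-bit map improves the exponent $1+1/d$. At bounded peak SNR, the bits themselves can retain all but a fraction of order $U^{-2}$ of the average Fisher information.

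Several ingredients have earlier sources. Sine-wave crossings were studied by Bar-David [10], and their exact spectral properties by Logan [11]; our design for $d=1$ builds on that idea. Positive kernels are a standard tool for lower bounds in discrepancy theory [12], [13]. Threshold arrays built from digits go back to Bayer [14]. We also use a Hermite tail bound from [15]. Proposition 2 adapts the arguments of [6], [7] and is included for comparison.

Throughout, $i=\sqrt{-1}$, $\phi$ is the standard Gaussian density, logarithms are natural, and $\operatorname{sign}(0)=1$. The positive constants $c$ and $C$ may change from line to line. In lower bounds they depend only on $d$. In upper bounds they may also depend on the parameters $q$ and $\rho$ introduced below.

Section II presents the model. Section III gives the lower bounds, and Section IV the offset designs. Section V treats quantization-aware estimation, and Section VI concludes. The proofs are in the appendices.

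## II. One-Bit Data Model with Offsets

Let $N=2K+1\ge3$ be the number of Nyquist intervals per axis. Let $\mathcal B$ be the space of real trigonometric polynomials on the torus $[0,N)^d$ with frequencies $\nu/N$, $\nu\in\{-K,\dots,K\}^d$. Every array of $N^d$ Nyquist samples has a unique interpolant in $\mathcal B$.

For an integer $\lambda\ge2$, samples are taken at $t_n=n/\lambda$, $n\in\{0,\dots,\lambda N-1\}^d$. The oversampling factor is $U=\lambda^d$. We write $v_n=v(t_n)$ and
$$
\langle v,v'\rangle\triangleq\frac1U\sum_n v_nv_n',\qquad \|v\|^2\triangleq\langle v,v\rangle .
$$
On $\mathcal B$, this is the $L^2$ inner product.

The data before and after quantization are
$$
x=s+\sigma\xi,\qquad z_n=\operatorname{sign}(x_n-\tau_n).\tag{2}
$$
Here $s\in\mathcal B$, and $\xi$ is a standard Gaussian vector in $\mathcal B$. Its covariance is the periodic sinc function
$$
r(t)=N^{-d}\sum_{\nu\in\{-K,\dots,K\}^d}e^{2\pi i\nu\cdot t/N},\qquad r(0)=1 .
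$$
The offsets $\tau_n\in[-\infty,\infty]$ may have any joint law, but they are independent of $\xi$.

Consider estimating $\theta$ near $0$ when the signal is $s+\theta g$, with $0\ne g\in\mathcal B$. This is the local form of a smooth parametric model, with $g$ the signal derivative. The law of the offsets is held fixed as $\theta$ varies. Without quantization, $\mathrm{CRB}=\sigma^2/\|g\|^2$.

As in [1], the assumed model treats the bits, scaled by a gain $\gamma$, as signal plus white Gaussian noise. Its maximum-likelihood estimator is
$$
\hat\theta=\langle g,\gamma z-s\rangle/\|g\|^2 .
$$
The pseudo-true parameter is $\theta_0(\theta)=\mathrm E\hat\theta$, and the MCRB equals $\operatorname{Var}\hat\theta$.

Shrinking $\gamma$ makes this variance arbitrarily small, so a comparison with the CRB must account for the slope of $\theta_0$. We define the loss at $\theta=0$ by
$$
\mathcal L\triangleq\frac{\mathrm{MCRB}}{\theta_0'(0)^2\,\mathrm{CRB}}-1=\frac{\|g\|^2\operatorname{Var}T}{H^2}-1,\tag{3}
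$$
where $T=\langle g,z\rangle$ and $H=\mathrm E[T\langle g,\xi\rangle]$. The second equality follows by differentiating the Gaussian density. The loss does not depend on $\gamma$, and we set $\mathcal L=\infty$ if $H=0$.

With circular noise on a symmetric band, an I/Q receiver consists of two such real channels with independent noise. The results apply to each channel.

## III. Lower Bounds on the MCRB

### A. Arbitrary Offsets

**Theorem 1.** *For each $d$ there are $c,\lambda_0>0$ such that, for all $\lambda\ge\lambda_0$, all $N,\sigma,s,g$ as in Section II, and every law of the offsets,*
$$
\mathcal L\ge c\,\varepsilon_d(U).
$$

*Proof.* See Appendix B. ∎

The two logarithmic factors have different origins. A bounded output must respond linearly far into the Gaussian tail, so the offsets must spread over a range of order $\sigma\sqrt{\log U}$. This costs one factor $\sqrt{\log U}$ in every dimension.

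On a line, the offsets must also sweep faster than the noise, except with polynomially small probability. The faster sweep coarsens the amplitude resolution and costs the second factor.

### B. Arbitrary Linear Receivers

The exponent in (1) persists for a much larger class of receivers.

**Proposition 1.** *In the model of Section II, replace the comparators by arbitrary measurable maps $z_n=f_n(x_n)\in\{-1,1\}$. Let $T=\langle w,z\rangle$ for arbitrary real weights $w_n$, and let $H=\mathrm E[T\langle g,\xi\rangle]$. Then*
$$
\|g\|^2\operatorname{Var}T\ge\big(1+cU^{-1-1/d}\big)H^2 .
$$

*Proof.* See Appendix A. ∎

The moment-based information bound used in [3], [4] is the maximum of $H^2/(\sigma^2\operatorname{Var}T)$ over $w$. It therefore falls short of $1/\mathrm{CRB}$ by a fraction of order at least $U^{-1-1/d}$, whatever the offsets.

## IV. Order-Optimal Offsets

Fix $q,\rho>0$, and assume that
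$$
N\le U^q,\qquad \sup_t|s(t)|\le\rho\sigma .\tag{4}
$$
Let $A/\sigma$ be the smallest power of two above $B\sqrt{\log U}$, where $B=B(d,q,\rho)$ is a sufficiently large constant. Both designs take values in $[-A,A]$, and neither depends on $s$ or $g$.

### A. One Dimension: A Gated Sinusoid

Let $\zeta_n$ be independent phases on $[-\pi,\pi]$. Their density is an even trigonometric polynomial of degree at most $U/4$, with $\mathrm E\zeta_n^2\le C/U^2$. The Jackson kernel is such a density. Put
$$
\vartheta_n=4\pi t_n+\zeta_n,\qquad \kappa_n=|\sin\vartheta_n| .
$$
Independently in each Nyquist interval, draw $\omega$ uniformly on $[0,1)$ and define the gate
$$
G_n=\Big\lfloor\omega+\sum_{m\le n}\kappa_m\Big\rfloor-\Big\lfloor\omega+\sum_{m<n}\kappa_m\Big\rfloor\in\{0,1\}.\tag{5}
$$
The sums start at the first sample of the interval.

If $G_n=1$, set $\tau_n=A\cos\vartheta_n$. The remaining samples of the interval receive the offsets $A$ and $-A$ alternately, starting with an independent fair sign. The gain is $\gamma=\pi A/2$.

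### B. Two or More Dimensions: Interlaced Digits

Let $\lambda$ be a large power of two. Put $\beta=2d+6$ and $D_l=2^{\beta^l}$, and define $L$ by $D_{L+1}\le\lambda<D_{L+2}$. Write $n^{(l)}$ for the first coordinate of $n$ if $l$ is even, and for the second if $l$ is odd. Define
$$
F(n)=D_L^2\Big\lfloor\frac{n^{(L)}}{D_L}\Big\rfloor+\sum_{l=0}^{L-1}D_l^2\Big\lfloor\frac{n^{(l)}\bmod D_{l+2}}{D_l}\Big\rfloor .\tag{6}
$$
Thus two coordinates are expanded in mixed radices whose place values interlace, and each place value is then squared.

Let $\omega$ be uniform on $[-A,A)$, and let $\xi'$ be an independent copy of $\xi$. The offset $\tau_n\in[-A,A)$ is given by
$$
\tau_n\equiv\omega+\frac{\sigma}{\lambda}F(n)+\sigma\xi'_n\pmod{2A}.\tag{7}
$$
The gain is $\gamma=A$.

### C. Performance

Let $y$ be the orthogonal projection of $\gamma z$ onto $\mathcal B$. For any parametric family in $\mathcal B$, the misspecified estimator is the unquantized estimator applied to $y$ in place of $x$.

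**Theorem 2.** *Assume (4). Let $\lambda\ge\lambda_0(d,q,\rho)$, with $\lambda$ a power of two if $d\ge2$. With the offsets above, every nonzero $g\in\mathcal B$ satisfies*
$$
\mathrm E\langle g,y-x\rangle^2\le C\varepsilon_d(U)\,\sigma^2\|g\|^2,\qquad \mathcal L\le C\varepsilon_d(U).\tag{8}
$$
*Moreover, $\|\mathrm Ey-s\|\le\sigma U^{-3}$. At $\theta=0$, the MSE of $\hat\theta$, including its bias, is at most $(1+C\varepsilon_d(U))\,\mathrm{CRB}$. Expectations are over the noise and the offsets.*

*Proof.* See Appendix C. ∎

The misspecified ambiguity function of [1] is obtained by correlating $\mathrm Ey$ with candidate signals. For unit-norm candidates, these correlations differ from their unquantized values by at most $\sigma U^{-3}$.

## V. Comparison with Quantization-Aware Estimation

Let $\mathbf J$ be the Fisher information matrix of the observation $(z,\tau)$ for $s$, in orthonormal coordinates of $\mathcal B$. Without quantization, this matrix is $\sigma^{-2}\mathbf I$. The fraction of information lost, averaged over directions, is
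$$
\mathcal L_{\rm F}\triangleq1-\sigma^2N^{-d}\operatorname{tr}\mathbf J .
$$

**Proposition 2.** *Every law of the offsets gives $\mathcal L_{\rm F}\ge(eU)^{-2}$. If $\sup|s|\le\rho\sigma$, independent centered Cauchy offsets of scale $\sigma$ give $\mathcal L_{\rm F}\le CU^{-2}$ for all $N$.*

*Proof.* See Appendix D. ∎

Under the assumptions of Theorem 2, the optimal orders are therefore as follows.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| Information lost in the bits, $\mathcal L_{\rm F}$ | $U^{-2}$ | $U^{-2}$ |
| Loss of the misspecified estimator, $\mathcal L$ | $U^{-2}\log U$ | $U^{-1-1/d}\sqrt{\log U}$ |
| Ratio | $\log U$ | $U^{1-1/d}\sqrt{\log U}$ |

## VI. Conclusion

We determined, up to constants, the smallest loss that offset design can give an estimator that ignores one-bit quantization. The result holds in the periodic bandlimited Gaussian model under the assumptions of Theorem 2. For time series, the conventional estimator comes within a factor $\log U$ of the unavoidable average information loss. For planar arrays, the factor is $\sqrt{U\log U}$, and linear reweighting cannot remove its polynomial part.

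The results are asymptotic in $U$. In particular, the radices in (6) were chosen to simplify the proof and give very large constants. Practical radices, the leading constants, and the optimal order for superpolynomially long records remain open.

## Appendix A: Hermite Expansion and Proof of Proposition 1

Let $h_k$ be the orthonormal Hermite polynomials, and expand $z_n=\sum_{k\ge0}a_{n,k}h_k(\xi_n)$. Let $p_k$ be the probability mass function of a sum of $k$ independent uniform variables on $\{-K,\dots,K\}$. For a vector argument, $p_k$ denotes the product over coordinates.

Different Hermite orders are uncorrelated, and $\mathrm E[h_k(\xi_n)h_k(\xi_m)]=r(t_n-t_m)^k$. For $T=\langle w,z\rangle$, it follows that $\operatorname{Var}T=\sum_{k\ge1}V_k$, where
$$
V_k=\sum_{\nu\in\mathbb Z^d}p_k(\nu)|\alpha_k(\nu)|^2,\qquad \alpha_k(\nu)=\frac1U\sum_nw_na_{n,k}e^{2\pi i\nu\cdot t_n/N}.\tag{9}
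$$
Only the first-order term correlates with $\langle g,\xi\rangle$. Hence
$$
H=\frac1U\sum_nw_ng_na_{n,1},\qquad \operatorname{Var}T\ge\frac{H^2}{\|g\|^2}+V,\qquad V\triangleq\sum_{k\ge2}V_k .\tag{10}
$$

**Lemma 1.** *There is an absolute constant $c_0\in(0,1)$ such that, for scalar $\nu$ and $k\ge1$,*
$$
p_k(\nu)\ge\frac{c}{N\sqrt k}\exp\Big(-\frac{C\nu^2}{kN^2}\Big)\quad\text{if }|\nu|\le\max(K,c_0kN).
$$

*Proof.* Let $\Sigma_m$ be a sum of $m$ of the uniform variables. Symmetry and the Paley-Zygmund inequality give $\Pr(\Sigma_m\ge c_1N\sqrt m)\ge c_1$ for an absolute $c_1\in(0,1)$.

Take $c_0=c_1/2$, assume $|\nu|\le c_0kN$, and put $u=|\nu|/(N\sqrt k)$. Split the $k$ terms into $b=\max(1,\lceil2u^2/c_1^2\rceil)\le k$ groups, each of size at least $k/(2b)$. Applying the preceding bound to every group gives
$$
\Pr(\Sigma_k\ge|\nu|)\ge c_1^b\ge ce^{-Cu^2}.
$$
By Hoeffding's inequality, at most half of this probability lies beyond $C'(1+u)N\sqrt k$, for large $C'$. Since $p_k$ is symmetric and unimodal, $p_k(\nu)\ge ce^{-Cu^2}/((1+u)N\sqrt k)$. The factor $1+u$ is absorbed in the exponential.

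It remains to treat $|\nu|\le K$ with $k<1/c_0$. There, use $p_1(\nu)=1/N$ and $p_{k+1}(\nu)\ge\frac12\min_{|\nu'|\le K}p_k(\nu')$. ∎

Put $k_0=\lceil\lambda^2/c_0^2\rceil$. The function $|\alpha_k|^2$ has period $\lambda N$ in each coordinate, and its mean over a period is $U^{-2}\sum_nw_n^2a_{n,k}^2$. For $k\ge k_0$, complete periods fill a fixed fraction of the cube $|\nu|_\infty\le c_0N\sqrt k$. On that cube, Lemma 1 gives $p_k\ge c(N\sqrt k)^{-d}$. Thus
$$
V_k\ge\frac{c}{U^2}\sum_nw_n^2a_{n,k}^2,\qquad k\ge k_0.\tag{11}
$$

The Hermite tail bound of [15] states that a $\{-1,1\}$-valued function $f$ of a standard Gaussian vector has squared Hermite weight at least $c\operatorname{Var}(f)/\sqrt k$ above degree $k$, for every $k\ge1$. With (11), it gives
$$
V\ge\frac{c}{U\lambda}\cdot\frac1U\sum_nw_n^2\operatorname{Var}z_n .\tag{12}
$$
Since $a_{n,1}^2\le\operatorname{Var}z_n$, the Cauchy-Schwarz inequality yields $H^2\le\|g\|^2U^{-1}\sum_nw_n^2\operatorname{Var}z_n$. Proposition 1 now follows from (10) and (12). ∎

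## Appendix B: Proof of Theorem 1

Normalize $\|g\|=1$ and take $w=g$. It suffices to prove
$$
V\ge c\,\varepsilon_d(U)H^2\tag{13}
$$
for deterministic offsets. For random offsets, condition on them and use $\operatorname{Var}T\ge\mathrm E\operatorname{Var}(T\mid\tau)$ and $\mathrm E[H(\tau)^2]\ge(\mathrm EH(\tau))^2$.

Put $u_n=(\tau_n-s_n)/\sigma$. For $k\ge1$,
$$
a_{n,k}=a_k(u_n),\qquad a_k(u)=\frac{2\phi(u)h_{k-1}(u)}{\sqrt k},\qquad H=\frac2U\sum_ng_n^2\phi(u_n),
$$
with $a_k(\pm\infty)=0$. For $0<\delta\le1$, define
$$
m_\delta(u,u')=\sum_{k\ge1}ke^{-(k-1)\delta^2}a_k(u)a_k(u').
$$
By Mehler's formula, $m_\delta$ is four times the standard bivariate Gaussian density with correlation $e^{-\delta^2}$. Therefore
$$
0\le m_\delta(u,u')\le\frac{C\phi(u)}\delta,\qquad m_\delta(u,u)\ge\frac{c\,\phi(u)}\delta\ \text{ if }|u|\le\frac1\delta.\tag{14}
$$

**Step 1: Reductions.** We have $\operatorname{Var}z_n\ge c\,\phi(u_n)^{3/2}$. By (12) and Jensen's inequality with weights $g_n^2/U$, it follows that $V\ge cH^{3/2}/(U\lambda)$. This proves (13) when $H\le(\log U)^{-2}$. The claim is also immediate when $V\ge H^2/U$. We may thus assume
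$$
H\ge(\log U)^{-2},\qquad V\le H^2/U.\tag{15}
$$
For large $\lambda$, the samples with $|u_n|>\sqrt\lambda$ then contribute at most half of $H$.

**Step 2: The response is small.** Let $b_k=U^{-1}\sum_ng_n^2a_{n,k}$, so that $b_1=H$. Since $g\in\mathcal B$, Parseval's identity and Lemma 1 give
$$
b_k^2\le N^{-d}\sum_{|\nu|_\infty\le K}|\alpha_k(\nu)|^2\le Ck^{d/2}V_k,\qquad k\ge1 .
$$
The function
$$
\Phi(v)=\frac1U\sum_ng_n^2\,\mathrm E\operatorname{sign}(v+\xi_n-u_n)=\sum_{k\ge0}\frac{b_kv^k}{\sqrt{k!}}
$$
is bounded by one in absolute value. The Cauchy-Schwarz inequality and $k^{d/2}\le C2^k$ yield
$$
2\ge\Phi(v)-\Phi(0)\ge Hv-C\sqrt V\,e^{v^2}.
$$
Take $v=\frac12\sqrt{\log U}$. By (15), the subtracted term is at most $CHU^{-1/4}$. Hence
$$
H\le C/\sqrt{\log U}.\tag{16}
$$

**Step 3: The case $d\ge2$.** The upper bound in (14), with $\delta=k_0^{-1/2}$, gives $\sum_{k<k_0}ka_k(u)^2\le C\lambda\phi(u)$.

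Now take $\delta=c'/\lambda$ with $c'$ a small constant. For $|u|\le\sqrt\lambda$, the terms with $k\ge k_0$ then contribute at least $c\,\phi(u)/\delta$ to $m_\delta(u,u)$. Since $ke^{-(k-1)\delta^2}\le\delta^{-2}$,
$$
\sum_{k\ge k_0}a_k(u)^2\ge c\,\phi(u)/\lambda .
$$
By (11), $V\ge cH/(U\lambda)$. Together with (16), this proves (13) for $d\ge2$.

**Step 4: A pair count for $d=1$.** Put $M=\max(1,VU^2/H)$. By (16), it suffices to prove $M\ge c\sqrt{\log U}$. We may assume $M\le\sqrt{\log U}$.

For $W=N/D\ge1/U$, with $D$ a power of four, consider the Fejér kernel
$$
\psi_W(t)=\Big(\frac{\sin(\pi Dt/N)}{D\sin(\pi t/N)}\Big)^2 .
$$
It satisfies $\psi_W(0)=1$, $0\le\psi_W\le\psi_{4W}$, and $U^{-1}\sum_n\psi_W(t_n)=W$. Also, $\psi_W(t)\le W^2/(4t^2)$ for $|t|\le N/2$.

The following sum measures pairs of samples that are close in both time and offset:
$$
\begin{aligned}
\Pi(\delta,W)&\triangleq\frac1{U^2}\sum_{n,m}g_ng_m\psi_W(t_n-t_m)\,m_\delta(u_n,u_m)\\
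&=\sum_{k\ge1}ke^{-(k-1)\delta^2}S_k(W).
\end{aligned}\tag{17}
$$
Here $S_k(W)=D^{-1}\sum_{|\nu|<D}(1-|\nu|/D)|\alpha_k(\nu)|^2\ge0$.

We first bound the negative terms of the double sum. The negative part of $g_ng_m$ is at most $(g_n-g_m)^2$, and $\|g(\cdot+t)-g\|^2\le\min(\pi^2t^2,4)$. By (14) and the decay of $\psi_W$, the negative terms total at most $CW^2/\delta$ in absolute value.

Keeping only the diagonal among the positive terms gives
$$
\Pi(\delta,W)\ge\frac{cH}{U\delta}-\frac{CW^2}\delta\qquad\text{for }\delta\le U^{-1/2}.\tag{18}
$$
Using $\psi_W\le\psi_{4W}$ on the positive terms gives
$$
\Pi(\delta,W)\le\Pi(\delta,4W)+CW^2/\delta.\tag{19}
$$
The inequality $2|g_ng_m|\le g_n^2+g_m^2$, symmetry, and (14) give
$$
\Pi(\delta,W)\le CHW/\delta.\tag{20}
$$

Finally, let $k_*\ge\max(2,1/(c_0W))$. For $k>k_*$, Lemma 1 gives $S_k(W)\le CW\sqrt k\,e^{C/(k_*W^2)}V_k$. Split the series in (17) at $k_*$, and use $k^{3/2}e^{-(k-1)\delta^2}\le C\delta^{-3}$. For $\delta<\delta'\le1$, this yields
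$$
\Pi(\delta,W)\le e^{k_*\delta'^2}\,\Pi(\delta',W)+Ce^{C/(k_*W^2)}\,W\delta^{-3}V.\tag{21}
$$

**Step 5: Passing from small to large scales.** Let $C_1\ge1$ be a constant to be fixed. Choose $\delta_0\in[C_1M/U,\,4C_1M/U)$ so that $N/\delta_0$ is a power of four. Put
$$
\delta_l=2^l\delta_0,\qquad W_l=4^l\delta_0,\qquad \Pi_l=\Pi(\delta_l,W_l),\qquad 0\le l\le J,
$$
where $U^{1/8}/2<2^J\le U^{1/8}$. Then $W_J\le4C_1MU^{-3/4}$, so the conditions on $k_*$ and $\delta'$ hold below for large $U$. Note also that $V/\delta_0^2\le H/(C_1^2M)$.

Apply (21) with $\delta'=\delta_{l+1}$ and $k_*=W_l^{-2}$, and then apply (19):
$$
\Pi_l\le e^{4^{1-l}}\,\Pi_{l+1}+\frac{C2^{-l}H}{C_1^2M}+C8^l\delta_0 .
$$
The product of the exponential factors is bounded. Iterating and using (18) for $\Pi_0$, we obtain
$$
\frac{cH}{C_1M}\le C\Pi_J+\frac{CH}{C_1^2M}+C8^J\delta_0,
$$
with $c$ and $C$ independent of $C_1$. Fix $C_1$ large enough to absorb the middle term. The last term is $O(MU^{-5/8})$, which is $o(H/M)$ by (15). Thus $\Pi_J\ge cH/M$.

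Let $Y=c_2\sqrt{\log U}$. Apply (21) once more, with $\delta'=YW_J$ and $k_*=\delta'^{-2}$, and then apply (20):
$$
\frac{cH}M\le\frac{CH}Y+Ce^{CY^2}2^{-J}\frac HM .
$$
For small $c_2$, we have $e^{CY^2}\le U^{1/16}$, and the last term is $o(H/M)$. Hence $M\ge cY$, as required. ∎

## Appendix C: Proof of Theorem 2

We use Bernstein's inequality: a partial derivative has norm at most $\pi$ on $\mathcal B$, in both $L^2$ and $L^\infty$. Combined with Sobolev's inequality, it gives, for any partition of the torus into cubes $Q$ of side $a\le1$,
$$
\sum_Qa^d\sup_Qv^2\le C\|v\|^2,\qquad v\in\mathcal B,\tag{22}
$$
where $C$ depends only on $d$.

Gaussian concentration on unit cubes and a union bound give $\Pr(\sup|\xi|>u)\le CN^de^{-cu^2}$. Choose $B$ so that the event $\mathcal E=\{\sup|x|\le A/2\}$ has probability at least $1-U^{-2qd-14}$. For each design, we will prove
$$
\mathrm E[y\mid x]=x\ \text{ on }\mathcal E,\qquad \mathrm E\big[\langle g,y-x\rangle^2\mathbf 1_{\mathcal E}\big]\le C\varepsilon_d\,\sigma^2\|g\|^2 .\tag{23}
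$$

### 1) Deduction of the theorem from (23)

Since $\|y-x\|\le\gamma N^{d/2}+\|x\|$, the Cauchy-Schwarz inequality gives
$$
\mathrm E\big[\|y-x\|^2\mathbf 1_{\mathcal E^c}\big]\le\sigma^2U^{-6}.
$$
This proves the first inequality in (8). It also gives $\mathrm E\|\mathrm E[y\mid x]-x\|^2\le\sigma^2U^{-6}$, and hence the bias bound.

For the MSE, write $y-s=\sigma\xi+(y-x)$. The cross term in $\mathrm E\langle g,y-s\rangle^2$ is at most $2U^{-3}\sigma^2\|g\|^2$, which gives the stated bound.

For $\mathcal L$, take $\|g\|=1$. The quantity $\gamma^2(\operatorname{Var}T-H^2)$ is the error of the best affine approximation of $\gamma T=\langle g,y\rangle$ by $\langle g,\xi\rangle$. It is therefore at most $\mathrm E\langle g,y-x\rangle^2\le C\varepsilon_d\sigma^2$. Also, $|\gamma H-\sigma|\le\sigma\sqrt{C\varepsilon_d}$. Substitution in (3) gives $\mathcal L\le C\varepsilon_d$.

### 2) Proof of (23) for $d=1$

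Fix $x$ with $\sup|x|\le A/2$.

*Mean.* For $|u|\le1$, the $m$-th Fourier coefficient of $\vartheta\mapsto|\sin\vartheta|\operatorname{sign}(u-\cos\vartheta)$ is
$$
P_m(u)=\frac1\pi\int_{-1}^1\operatorname{sign}(u-v)\cos(m\arccos v)\,dv .
$$
This is a polynomial of degree $|m|+1$, and $P_0(u)=2u/\pi$.

Given the phases, $G_n$ has mean $\kappa_n$, and the alternating offsets contribute mean zero. Hence
$$
\mathrm E[z_n\mid x]=\sum_{|m|\le U/4}\mathrm E[e^{im\zeta_n}]\,P_m(x_n/A)\,e^{4\pi imt_n}.
$$
For $m\ne0$, every frequency of $g(t)P_m(x(t)/A)e^{4\pi imt}$ is within $(|m|+2)/2$ of $2m$. Its absolute value thus lies in $[1/2,\,5U/8+1]\subset(0,U)$, and the sum over the sampling grid vanishes. Only $m=0$ remains, so $\mathrm E[\langle g,\gamma z\rangle\mid x]=\langle g,x\rangle$.

*Variance.* Given $x$, different Nyquist intervals are independent. Fix one, and let $\Gamma=\sup|g|+\sup|g'|$ on it. Define
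$$
\Delta(t)=\frac{x(t)}A-\cos4\pi t,\qquad b_n^\circ=\operatorname{sign}\Delta(t_n),\qquad b_n=\operatorname{sign}(x_n-A\cos\vartheta_n).
$$
The set $\{|\Delta|\le1/4\}$ lies in the four subintervals where $|\cos4\pi t|\le3/4$. On each of them, $|\Delta'|\ge\pi\sqrt7-\pi/2>6$. Consequently, $b^\circ$ has at most four sign changes, and
$$
\#\{n:|\Delta(t_n)|\le v\}\le C(1+Uv),\qquad v\ge0 .
$$

Let $Z$ count the indices with $b_n\ne b_n^\circ$. Such an index requires $|\zeta_n|\ge|\Delta(t_n)|$, so $\mathrm EZ\le C(1+U\,\mathrm E|\zeta_0|)\le C$. By independence, $\mathrm EZ^2\le C$.

Now write
$$
z_n=\kappa_nb_n+(G_n-\kappa_n)b_n+(1-G_n)z_n,
$$
and consider the three contributions to $\sum_ng_nz_n$ over the interval.

- The terms $\kappa_nb_n$ are independent, with variances at most $2\mathrm E\zeta_n^2+8\Pr(b_n\ne b_n^\circ)$. Their contribution has variance at most $C\Gamma^2$.
- The partial sums of $G_n-\kappa_n$ are bounded by one, and $b$ has at most $4+2Z$ sign changes. Summation by parts bounds the second contribution by $C\Gamma(1+Z)$.
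- The partial sums of $(1-G_n)z_n$ are bounded by one, so the third contribution is at most $C\Gamma$.

By (22), the sum of $\Gamma^2$ over the intervals is at most $C\|g\|^2$. Thus $\operatorname{Var}(\langle g,\gamma z\rangle\mid x)\le CA^2\|g\|^2/U^2$, which proves (23).

### 3) Proof of (23) for $d\ge2$

Each $\tau_n$ is uniform on $[-A,A)$. Hence $\mathrm E[Az_n\mid x]=x_n$ on $\mathcal E$, which is the first assertion.

*Reduction to exponential sums.* Put $R=2A\lambda/\sigma$ and $|v|_2^2=\sum_n|v_n|^2$. We have $\lambda^{1/\beta^2}<D_L\le\lambda^{1/\beta}$. For large $\lambda$, the power of two $2A/\sigma$ divides $D_L$. All of $D_0,\dots,D_{L+1}$ divide $\lambda$. It follows that $F\bmod R$ is periodic on the sampling torus.

Let $\operatorname{saw}(v)=v-\lfloor v\rfloor-1/2$. On $\mathcal E$, almost surely,
$$
Az_n-x_n=2A\Big[\operatorname{saw}\Big(\frac{-A-\tau_n}{2A}\Big)-\operatorname{saw}\Big(\frac{x_n-\tau_n}{2A}\Big)\Big].\tag{24}
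$$
Without conditioning on $\mathcal E$, each sawtooth array has the law of
$$
\operatorname{saw}\Big(\frac{X_n-F(n)}R+\omega'\Big),\qquad X=\lambda(\tilde s+\varsigma\xi).
$$
Here $\omega'$ is independent and uniform on $[0,1)$. The pair $(\tilde s,\varsigma)$ is $(0,1)$ for the first array and $(s/\sigma,\sqrt2)$ for the second.

Averaging over $\omega'$ shows that the sum of either array against $g_n$ has second moment
$$
\sum_{k\ne0}\frac{I(2\pi |k|/R)}{(2\pi k)^2},\qquad I(\eta)\triangleq\mathrm E\Big|\sum_ng_ne^{i\eta(X_n-F(n))}\Big|^2 .\tag{25}
$$
We claim that, for every positive multiple $\eta$ of $2\pi/R$,
$$
I(\eta)\le C\min(1,\eta^2)\,|g|_2^2 .\tag{26}
$$
Then (25) is at most $CU\|g\|^2/R$. By (24), the second moment in (23) is at most
$$
\frac{CA^2\|g\|^2}{UR}\le\frac{CA\sigma\|g\|^2}{U\lambda},
$$
as required. It remains to prove (26).

*Averaging over the Gaussian field.* Put
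$$
a_n=e^{-i\eta F(n)},\qquad b_n=g_ne^{i\eta\lambda\tilde s_n},\qquad \mu=\tfrac12\varsigma^2\eta^2\lambda^2,\qquad \bar\eta=\max(\eta,1/\lambda).
$$
Let $\Omega$ be a sum of a Poisson$(\mu)$ number of independent vectors $2\pi\nu/(\lambda N)$, with $\nu$ uniform on $\{-K,\dots,K\}^d$. Then $\mathrm Ee^{i\Omega\cdot n}=e^{-\mu(1-r(t_n))}$. With an independent copy $\Omega'$, expanding the square gives
$$
I(\eta)=\mathrm E\Big|\sum_na_nb_ne^{i(\Omega+\Omega')\cdot n}\Big|^2.\tag{27}
$$

By Fourier inversion, each value of $\Omega$ modulo $2\pi$ has probability at most $\Lambda/(\lambda N)^d$, where
$$
\Lambda=\sum_ne^{-\mu(1-r(t_n))}.
$$
The same bound holds for $\Omega+\Omega'$. By (4), $\Lambda$ is always at most a fixed power of $\lambda$. Since $1-r(t)\ge c\min(|t|^2,1)$ in the torus distance, (4) also gives
$$
\Lambda\le C(1+\eta^{-d})\qquad\text{for }\eta\ge\lambda^{-1/2}.\tag{28}
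$$
Parseval's identity in (27) yields $I(\eta)\le\Lambda|g|_2^2$. This proves (26) for $\eta\ge1/4$.

*Choice of axis.* For $\eta<1/4$, let $l\le L$ be the largest index with $\eta D_l^2\le1$. Put $D=D_l$, and let $\mathbf e$ be the unit vector along the axis of $n^{(l)}$. Let $\mathcal P$ project onto the discrete frequencies whose $\mathbf e$-coordinate is within $\eta D/2$ of $0$ modulo $2\pi$.

If $\Omega+\Omega'$ takes a value outside this band, one of the two summands has $\mathbf e$-coordinate at least $\eta D/4$ in absolute value. Each such value therefore has probability at most $2\Pr(|\Omega\cdot\mathbf e|\ge\eta D/4)\,\Lambda/(\lambda N)^d$.

The odd cumulants of $\Omega\cdot\mathbf e$ vanish, and its cumulant of order $2m$ is at most $\mu(\pi/\lambda)^{2m}\le C_m\bar\eta^{2m}$. Thus $\mathrm E(\Omega\cdot\mathbf e)^{2p}\le C_p\bar\eta^{2p}$. We use a large integer $p$, depending only on $d$ and $q$. Markov's inequality and (27) give
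$$
I(\eta)\le\Lambda\Big[|\mathcal P(ab)|_2^2+C\Big(\frac{\bar\eta}{\eta D}\Big)^{2p}|g|_2^2\Big].\tag{29}
$$

*Cancellation along this axis.* By (6),
$$
a_{n+D\mathbf e}=e^{-i\eta D^2}a_n,\tag{30}
$$
unless $l<L$ and the step reaches or crosses a multiple of $D_{l+2}$. We remove these places with a cutoff $\chi$.

If $l=L$, take $\chi=1$. If $l<L$, take a smooth function $\chi$ of $n^{(l)}$, with period $D_{l+2}$ and values in $[0,1]$, such that:

- $\chi=0$ within distance $p/\eta$ of the multiples of $D_{l+2}$;
- $\chi=1$ beyond distance $(p+1)/\eta$ from them;
- its $k$-th derivative is at most $C\eta^k$ in absolute value, for $k\le p$.

For $l<L$, maximality of $l$ gives $D_{l+2}=D_{l+1}^{2d+6}>\eta^{-d-3}$. Since $D_{l+2}$ divides $\lambda$, applying (22) on each line in direction $\mathbf e$ yields
$$
|(1-\chi)ab|_2^2\le\frac{C|g|_2^2}{\eta D_{l+2}}\le C\eta^{d+2}|g|_2^2 .\tag{31}
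$$

Define $(\mathcal Dv)_n=e^{i\eta D^2}v_{n+D\mathbf e}-v_n$. If the points $n,n+D\mathbf e,\dots,n+pD\mathbf e$ include a step where (30) fails, then $\chi$ vanishes at all of them, because $D\le1/\eta$. Hence $\mathcal D^p(a\chi b)$ equals $a$ times the ordinary $p$-th difference of $\chi b$ with step $D\mathbf e$.

Regard $\chi b$ as a smooth function of the real variable $n$. The $k$-th derivative of the phase $\eta\lambda\tilde s(n/\lambda)$ is at most $C\eta\lambda^{1-k}\le C\bar\eta^k$. By Bernstein's inequality and the product rule, the $p$-th derivative of $\chi b$ has norm at most $C\bar\eta^p|g|_2$ on every translate of the grid. Writing the difference as an integral of this derivative gives
$$
|\mathcal D^p(a\chi b)|_2\le C(\bar\eta D)^p|g|_2 .
$$

On the band of $\mathcal P$, the Fourier multiplier of $\mathcal D$ is $e^{iv}-1$ with $\eta D^2/2\le v\le3\eta D^2/2\le3/2$. Its modulus is at least $c\eta D^2$. Therefore
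$$
|\mathcal P(a\chi b)|_2\le C\Big(\frac{\bar\eta}{\eta D}\Big)^p|g|_2 .
$$
Combining this with (29) and (31),
$$
I(\eta)\le C\Lambda\Big[\Big(\frac{\bar\eta}{\eta D}\Big)^{2p}+\eta^{d+2}\mathbf 1_{\{l<L\}}\Big]|g|_2^2 .\tag{32}
$$

If $l<L$, then $\eta>D_L^{-2}\ge\lambda^{-1/2}$. Thus $\bar\eta=\eta$, and (28) applies. Also, $D>\eta^{-1/(2\beta)}$. Taking $p\ge\beta(d+2)$ in (32) proves (26).

If $l=L$, then $\bar\eta/\eta\le C\sqrt{\log U}$ and $D>\lambda^{1/\beta^2}$. Since $\Lambda$ is at most a fixed power of $\lambda$, a large enough $p$ gives $I(\eta)\le C\lambda^{-3}|g|_2^2$. As $\eta\ge2\pi/R$, this is at most $C\eta^2|g|_2^2$. This proves (26) and the theorem. ∎

## Appendix D: Proof of Proposition 2

Rescale so that $\sigma=1$. The score of $(z,\tau)$ is $\mathrm E[\xi\mid z,\tau]$. Therefore
$$
N^d\mathcal L_{\rm F}=\mathrm E\big\|\xi-\mathrm E[\xi\mid z,\tau]\big\|^2 .
$$

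*Lower bound.* Given $\tau$, the bits identify a cell in an arrangement of at most $UN^d$ hyperplanes in dimension $N^d$. There are at most $(eU)^{N^d}$ cells. The Gaussian distortion-rate bound, at rate $\log(eU)$ per coordinate, gives $\mathcal L_{\rm F}\ge(eU)^{-2}$.

*Upper bound.* Let $x'$ be a conditionally independent copy of $x$ given $(z,\tau)$, and put $v=x-x'$. Then $\mathrm E\|v\|^2=2N^d\mathcal L_{\rm F}$.

Partition the torus into cubes $Q$ of side $a$, where $1/a$ is an integer. Applying (22) to the derivatives of $v$ gives
$$
\|v\|^2\le2\sum_Qa^d\inf_Qv^2+Ca^2\|v\|^2 .\tag{33}
$$
Fix $a$ so that $Ca^2\le1/2$. Since $\mathcal L_{\rm F}\le1$, we may assume $\lambda\ge2/a$. Each cube then contains at least $cU$ samples.

In a given cube, let $\Delta_+$ be the smallest positive value of $\tau_n-x_n$, and $\Delta_-$ the smallest nonnegative value of $x_n-\tau_n$. An empty minimum is infinite. Put $\Delta=\max(\Delta_+,\Delta_-)$.

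The signals $x$ and $x'$ give the same bits. Hence $v\ge-\Delta_+$ at one sample of the cube, and $v\le\Delta_-$ at one sample. By continuity, $\inf_Q|v|\le\Delta$.

For $0<u\le1$, independence of the Cauchy offsets gives
$$
\Pr(\Delta>u\mid x)\le2\exp\Big(-\frac{cUu}{1+\sup_Qx^2}\Big).
$$
The moments of $\sup_Q|x|$ are bounded in terms of $d$ and $\rho$, so $\Pr(\Delta>u)\le C(Uu)^{-4}$. For any fixed $t\in Q$, it follows that
$$
\mathrm E\inf_Qv^2\le\mathrm E\min(\Delta,1)^2+\big(\mathrm E[v(t)^4]\Pr(\Delta>1)\big)^{1/2}\le CU^{-2}.
$$
Substitution in (33) completes the proof. ∎
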